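# The power envelope of semi-parametric INAR(1) goodness-of-fit tests for large counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent test of the INAR model with unspecified innovation distribution was observed to lose power as the counts grow. We show that such a loss is unavoidable and determine its size for the INAR(1) null and Poisson INARCH(1) alternatives. Let the mean $\mu$ of the alternative tend to infinity, with autocorrelation $\alpha$ bounded away from zero and intercept $\beta=\mu(1-\alpha)$ at least a fixed positive power of $\mu$. If $1-\alpha\ge\sqrt{\log\mu/\mu}$, the best power at level $\gamma$ from $n$ transitions is $\Phi\big(\alpha^2\sqrt{n/(2\beta(1+\alpha))}-z_{1-\gamma}\big)+o(1)$. For fixed $\alpha$, the series must therefore have length of order $\mu$, whereas any $n\to\infty$ suffices if the null prescribes Poisson innovations. When $1-\alpha$ passes below $\sqrt{\log\mu/\mu}$ by a constant factor, the required length drops from order $\sqrt{\mu\log\mu}$ to order $\sqrt{\mu/\log\mu}$, where it stays. The lower bounds come from explicit stationary INAR processes. The matching tests depend on the alternative and keep their level over the whole null, without moment conditions.

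## 1 Introduction

The INAR(1) model of McKenzie (1985) and Al-Osh and Alzaid (1987) describes a count time series by the recursion
$$X_t=a\circ X_{t-1}+\varepsilon_t. \tag{1.1}$$
Given the past, $a\circ X_{t-1}$ is $\mathrm{Bin}(X_{t-1},a)$-distributed. The innovation $\varepsilon_t$ has distribution $G$ on $\mathbb N_0$ and is independent of the past and of the thinning. Many goodness-of-fit tests, such as those of Meintanis and Karlis (2014) and Hudecová et al. (2015), place $G$ in a parametric family. The standard example is
$$H_0^{\rm para}:\ (X_t)\text{ is a stationary INAR(1) process with Poisson innovations.}$$
Building on the estimator of Drost et al. (2009a), Faymonville, Jentsch and Weiß (2024) remove this restriction. For order one, their null is
$$H_0^{\rm semi}:\ (X_t)\text{ is a stationary INAR(1) process.}$$

Among the alternatives they simulate is the stationary Poisson INARCH(1) process
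$$X_t\mid X_{t-1},X_{t-2},\ldots\sim\mathrm{Poi}(\beta+\alpha X_{t-1}), \tag{1.2}$$
which has mean $\mu=\beta/(1-\alpha)$. We denote its law by $Q=Q_{\alpha,\mu}$. For $\alpha=0.5$ and 500 observations, the rejection rate with their recommended weight falls from $0.658$ to $0.054$ when $\beta$ rises from 1 to 3. They name two possible causes: the difficulty of estimating generating functions, and the flexibility of the null. A better test could remove the first cause, but not the second.

To measure the second, we study the power envelope
$$\Pi_n=\sup\Big\{E_Q\,\varphi(X_0,\ldots,X_n):\ E_P\,\varphi\le\gamma\ \text{ for all }P\in H_0^{\rm semi}\Big\},$$
where $\gamma\in(0,1)$ is fixed and $\varphi$ ranges over all randomized tests. Put
$$L=\sqrt{\log\mu},\qquad b=(1-\alpha)\sqrt\mu,\qquad \delta=(L-b)_+,\qquad I=\frac{\alpha^4+2\delta^2}{2\mu(1-\alpha^2)}. \tag{1.3}$$
Suppose that $\mu\to\infty$ with $\alpha\ge\kappa$ and $\beta\ge\mu^\kappa$ for some fixed $\kappa>0$. We prove that the sample size needed for any fixed power in $(\gamma,1)$ has the exact order
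$$\frac{\sqrt\mu\,\max(b,L)}{(1+\delta)^2}. \tag{1.4}$$
If in addition $\delta=o(L)$, we find the envelope itself: $\Pi_n=\Phi(\sqrt{nI}-z_{1-\gamma})+o(1)$. Here $\Phi$ is the standard normal distribution function and $z_p=\Phi^{-1}(p)$.

The closest earlier tests are those of Goto and Fujimori (2023) and Armillotta and Gorgi (2023). They check the thinning operator through the conditional variance, an idea that our statistic also uses. Their asymptotics keep the process fixed and do not bound the power of other tests. Kammerer and Stummer (2010) bound distances between two branching processes when both have Poisson offspring and Poisson immigration. Drost et al. (2009b) show, for known $G$, that downward moves carry the information about a nearly unstable INAR(1) process. Downward moves also cause the transition in (1.4). For independent observations, Berchenko (2026) shows how finite-dimensional nuisance parameters can change a detection rate. We know of no earlier power envelope for $H_0^{\rm semi}$ as the mean grows.

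Section 2 constructs a least favourable INAR process and a test that matches it. Section 3 contains the main theorems, and Section 4 lists what remains open. The proofs are collected in Appendix A.

## 2 Least favourable INAR processes and matching tests

### 2.1 The INARCH alternative with large mean

All limits are taken along a sequence of parameters of the following kind.

**Assumption 1.** We have $\mu\to\infty$, $\alpha\ge\kappa$ and $\beta\ge\mu^{\kappa}$ for a fixed $\kappa\in(0,1/2]$.

The letters $c,C$ denote positive constants that do not vary along the sequence, and inequalities are asserted for large $\mu$. Sums over $t$ run from $1$ to $n$. We write
$$Y_t=X_t-\mu,\qquad \lambda_t=\mu+\alpha Y_{t-1},\qquad R_t=X_t-\lambda_t,$$
$$\bar X=\frac1n\sum X_{t-1},\qquad \bar Y=\bar X-\mu,\qquad V=\sum(X_{t-1}-\bar X)^2 .$$
The relaxation time of (1.2) is $J=1/(1-\alpha)$, and its stationary law $\nu_Q$ has variance $\sigma^2=\mu/(1-\alpha^2)$. We shall often use
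$$\tfrac12\mu J\le\sigma^2\le\mu J=\beta J^2=\frac{\mu^2}{\beta},\qquad \beta=b\sqrt\mu=b^2J,\qquad I=\Big(\delta^2+\frac{\alpha^4}2\Big)\frac{\sigma^2}{\mu^2}\asymp\frac{(1+\delta)^2}{\beta}.$$
If $\delta=o(L)$, then $b\ge L/2$, and hence
$$\beta\ge\sqrt\mu,\qquad JI\asymp(1+\delta)^2/b^2\to0. \tag{2.1}$$
Finally, set $h=L^{-1/2}$, $\eta=\min(\kappa/4,1/100)$ and $\mathcal T=\{x:|x-\mu|\le\sigma\mu^\eta\}$. Every $x\in\mathcal T$ satisfies $|x/\mu-1|\le\mu^{-\eta}$.

We call initial laws $\nu$ *admissible* if $\int(x-\mu)^2d\nu=O(\sigma^2)$. We write $Q_\nu$ for the chain (1.2) with $X_0\sim\nu$.

**Lemma 2.1 (Properties of the alternative).** *Let Assumption 1 hold and let $\nu$ be admissible.*

*(a) Under $Q$, $\|Y_t\|_k=O(\sigma)$ and $\|R_t\|_k=O(\sqrt\mu)$ for every fixed $k$.*

*(b) Under $Q_\nu$, $\sup_tEY_t^2=O(\sigma^2)$. With probability tending to one, $X_t\in\mathcal T$ for all $0\le t\le\mu^2$.*

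*(c) If $k/J\to\infty$, the law of $X_k$ under $Q_\nu$ is within $o(1)$ of the law of $\lfloor N(\mu,\sigma^2)\rfloor$ in total variation. In particular, so is $\nu_Q$.*

*(d) Under $Q$, if $n/J\to\infty$, then $\bar Y=o_P(\sigma)$ and $V/(n\sigma^2)\to1$ in probability. If $n\to\infty$ and $n=O(J)$, then $n^2\mu/V=O_P(1)$.*

See Subsection A.1 for the proof.

### 2.2 A least favourable INAR process

Throughout this subsection, $\delta=o(L)$. Define the thinning coefficient $a$ by
$$(1-a)\sqrt\mu=b_*:=\max(b,L+h),$$
so that $\Delta:=\alpha-a=(\delta+o(1))/\sqrt\mu$. Let
$$\ell=\lfloor\mu a^3\rfloor,\qquad u_1=\mu(1-a-a^2)+2\ell,\qquad u_2=\tfrac12(\mu a^2-\ell).$$
Then $u_2\ge0$. Also $u_1\ge\mu/3$, because $1-a-a^2+2a^3>0.47$ on $[0,1]$. For independent $N_i\sim\mathrm{Poi}(u_i)$, put
$$\varepsilon^\circ=N_1+2N_2-\ell,\qquad G_*=\text{the law of }\max(\varepsilon^\circ,0). \tag{2.2}$$
Let $P^*=P^*_{\alpha,\mu}$ be the stationary INAR(1) law with parameters $(a,G_*)$. Since $0<G_*(0)<1$ and $G_*$ has all moments, $P^*$ satisfies Assumption 1 of Faymonville et al. (2024).

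The law of $N_1+2N_2$ is the Hermite distribution of Kemp and Kemp (1965). Matching a further cumulant by an integer shift is a familiar device in Poisson approximation; see Barbour and Čekanavičius (2002). Here the shift makes the third cumulants of the two transition laws agree near $x=\mu$.

**Lemma 2.2 (Comparison of the transition laws).** *Let Assumption 1 hold and $\delta=o(L)$. For integer $x\in\mathcal T$, put $y=x-\mu$ and $\lambda=\mu+\alpha y$. Let $q_x=\mathrm{Poi}(\lambda)$, $p_x=\mathrm{Bin}(x,a)*G_*$ and*
$$D_x^0(k)=-y\left\{\Delta\,\frac{k-\lambda}{\lambda}+\frac{a^2}{2}\,\frac{(k-\lambda)^2-k}{\lambda^2}\right\}.$$
*There are functions $D_x$ with mean zero under $q_x$ such that, uniformly in $x$,*
$$\sum_k\big|p_x(k)-q_x(k)(1+D_x(k))\big|=o(1/\beta),\qquad \|D_x-D_x^0\|^2_{L^2(q_x)}=O(\beta^{-3/2}).$$

**Proposition 2.3 (Bound on the power).** *Let Assumption 1 hold, $\delta=o(L)$ and $\sqrt{nI}\to\tau<\infty$. If tests $\varphi$ based on $X_0,\ldots,X_n$ satisfy $\limsup E_{P^*}\varphi\le\gamma$, then*
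$$\limsup E_Q\varphi\le\Phi(\tau-z_{1-\gamma}).$$
*If $\tau=0$, the total variation distance between the laws of $(X_0,\ldots,X_n)$ under $P^*$ and $Q$ tends to zero.*

These two results are proved in Subsections A.2 and A.3.

### 2.3 A test that attains the bound

A valid test must cope with every $G$, however heavy its tails. We therefore reject only on an event on which the sample looks typical for $Q$. Let
$$c\sqrt\mu/L\le n\le C\mu,\qquad K\to\infty,\qquad K\le L, \tag{2.3}$$
and put $B=\mu^{1/2+\eta}$ and $w^2=\mu\min(n,J)$. Let $\mathcal E$ be the event that the following conditions hold.

- **(E1)** $X_0,\ldots,X_n\in\mathcal T$, $\ \max_t|R_t|\le B$, $\ \sum R_t^4\le4n\mu^2$ and $|\sum R_t|\le K\sqrt{n\mu}$.
- **(E2)** $\sum(X_{t-1}-X_0)^2\le Knw^2$, $\ V\ge nw^2/K$ and $|\sum(X_{t-1}-\bar X)R_t|\le Kw\sqrt{n\mu}$.
- **(E3)** If $\delta>0$, then $\min_t(X_t-X_{t-1})\le-(L-h)\sqrt\mu$.

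In the next two statements, an *INAR law* is any law given by (1.1), with arbitrary $a\in[0,1]$, $G$ and initial distribution.

**Lemma 2.4 (Localization of the null).** *Under Assumption 1 and (2.3), $Q(\mathcal E)\to1$. Moreover, let $P$ be INAR laws with parameters $(a,G)$, and let $A\subseteq\mathcal E$ be events determined by $X_0,\ldots,X_n$ with $\liminf P(A)>0$. Then the following hold.*

*(a) One can replace $G$ by a law $G'$ that is supported on an interval of length $6B$ and has fourth central moment $O(\mu^2)$, such that the resulting INAR law satisfies $P'(A)\ge P(A)-o(1)$.*

*(b) $|a-\alpha|\le2K^2/\sqrt{n\min(n,J)}$.*

*(c) If $\delta>0$, then $(\alpha-a)\sqrt\mu\ge\delta-2h$.*

The test statistic is
$$S=\frac1\mu\sum(X_{t-1}-\bar X)U_t,\qquad U_t=\frac{\delta R_t}{\sqrt\mu}+\frac{\alpha^2(R_t^2-\lambda_t)}{2\mu}. \tag{2.4}$$
The first term of $U_t$ checks the slope of the conditional mean, and the second checks the slope of the conditional variance.

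**Proposition 2.5 (Attainment of the bound).** *Let Assumption 1 hold, $\delta=o(L)$ and $\sqrt{nI}\to\tau\in(0,\infty)$. There are events $\mathcal E'$ such that, for each $z\in\mathbb R$, the rejection region $A=\mathcal E'\cap\{S>\tau z-\tau^2\}$ satisfies*
$$Q(A)\to\Phi(\tau-z),\qquad \limsup\,\sup_PP(A)\le1-\Phi(z),$$
*where the supremum runs over all INAR laws.*

The proofs, including the definition of $\mathcal E'$, are in Subsections A.4 and A.5.

## 3 Power properties

### 3.1 The exact envelope

**Theorem 3.1 (Power envelope).** *Let Assumption 1 hold and $\delta=o(L)$. Then*
$$\sup_{n\ge1}\left|\Pi_n-\Phi\left(\sqrt{\frac{n(\alpha^4+2\delta^2)}{2\beta(1+\alpha)}}-z_{1-\gamma}\right)\right|\to0 .$$

The proof is in Subsection A.6. The theorem covers every fixed $\alpha\in(0,1)$, for which $\delta=0$ eventually. When $\delta=0$, the required sample size is proportional to the intercept $\beta$. This agrees with the observation of Faymonville et al. (2024) that power is lost when the mean grows through the intercept, rather than through the autocorrelation.

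### 3.2 Alternatives near the unit root

**Theorem 3.2 (Detection boundary near the unit root).** *Let Assumption 1 hold and $\liminf\delta/L>0$.*

*(a) If $n=o(\sqrt{\mu/\log\mu})$, then $\Pi_n\to\gamma$.*

*(b) If $n/\sqrt{\mu/\log\mu}\to\infty$, then $\Pi_n\to1$.*

**Corollary 3.3 (Required sample size).** *Let Assumption 1 hold. For fixed $\gamma'\in(\gamma,1)$, let $n^*=\min\{n:\Pi_n\ge\gamma'\}$. Then $n^*$ has the exact order (1.4). If $\delta=o(L)$, then $n^*\sim(z_{1-\gamma}+z_{\gamma'})^2/I$.*

Both are proved in Subsection A.7. In particular, if $1-\alpha=s\sqrt{\log\mu/\mu}$ with fixed $s>0$, then
$$n^*\asymp\sqrt{\mu\log\mu}\quad\text{for }s\ge1,\qquad n^*\asymp\sqrt{\mu/\log\mu}\quad\text{for }s<1 .$$

**Remark 3.4 (Source of the transition).** The following informal picture lies behind the proofs. Under the null, the counts can fall only through thinning, so by at most about $(1-a)\mu$ per step. Under the alternative, the largest fall in roughly $\sqrt\mu$ steps is about $L\sqrt\mu$. If $b\ge L$, the null can imitate these falls with $a$ close to $\alpha$, and only the conditional variance separates the models. If $b<L$, it must lower $a$ by $\delta/\sqrt\mu$, which shows in the conditional mean. This produces the term $2\delta^2$ in $I$.

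### 3.3 Comparison with the parametric null

The growth of $n^*$ is caused by leaving $G$ unspecified, as the next result shows.

**Proposition 3.5 (Poisson innovations).** *Let Assumption 1 hold and let $n\to\infty$ arbitrarily slowly. There are tests, depending on $(\alpha,\mu)$, whose size over $H_0^{\rm para}$ tends to zero and whose power at $Q$ tends to one.*

The proof, in Subsection A.8, uses the classical comparison of sample variance and mean.

**Remark 3.6 (Consequences for generating-function tests).** Proposition 2.3 applies to the tests of Faymonville et al. (2024) with any weight function, any order of the statistic and any bootstrap calibration. Under its assumptions, such a test can asymptotically exceed the envelope only by exceeding its level at the explicit null process $P^*$.

**Example 3.7 (A design with low power).** For $\beta=3$, $\alpha=0.3$ and 500 observations, Faymonville et al. (2024) report rejection rates between $0.022$ and $0.030$ at level 5%. Here $\delta=0$ and $I\approx0.00104$. The formula in Theorem 3.1 gives a best power of about $0.18$, and about 6000 observations for power $0.8$. These figures evaluate a limit formula at $\mu\approx4.3$ and are not proved finite-sample bounds.

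## 4 Conclusion

Under Assumption 1, we have found the order of the sample size needed to distinguish a Poisson INARCH(1) process from the semi-parametric INAR(1) class. For $\delta=o(L)$, we have also found the exact limiting power. No choice of weights or of higher-order statistics removes the loss of power at large counts while keeping the level.

Our results concern order one and Poisson INARCH alternatives. In the range of Theorem 3.2, we determine only the order of $n^*$. We have not shown that a single test, free of $(\alpha,\mu)$, attains the envelope, nor how far below it the generating-function test lies.

## Appendix A: Proofs

We write $E_{t-1}$ for conditional expectation given the past. We use two standard results.

**(M)** Let $(d_t)$ be a martingale difference array with $\sum Ed_t^4\to0$. Then $\max|d_t|\to0$ and $\sum(d_t^2-E_{t-1}d_t^2)\to0$ in probability. If $\sum E_{t-1}d_t^2$ converges in probability to a constant $\tau^2$, then $\sum d_t\Rightarrow N(0,\tau^2)$. If $\sum_{t\le ns}E_{t-1}d_t^2\to s$ in probability for all $s\in[0,1]$, the partial sum process converges weakly to Brownian motion. See Hall and Heyde (1980, Corollary 3.1) and Durrett and Resnick (1978).

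**(C)** For $N\sim\mathrm{Poi}(\lambda)$ and $\lambda\to\infty$, we have $P(N\le\lambda-x\sqrt\lambda)\sim\Phi(-x)$ uniformly in $0\le x\le\lambda^{1/7}$. This is Cramér's theorem; see Petrov (1975, Chapter VIII).

### A.1 Proof of Lemma 2.1

(a) The stationary process has all moments (Ferland et al., 2006). For $k\ge2$, the Poisson bound $E_{t-1}|R_t|^k\le C(1+\lambda_t)^{k/2}$ gives $\|R_t\|_k^2\le C(\mu+\|Y_t\|_k)$. Since $Y_t=\sum_{j\ge0}\alpha^jR_{t-j}$, Burkholder's inequality yields $\|Y_t\|_k^2\le CJ(\mu+\|Y_t\|_k)$. Hence $\|Y_t\|_k\le C(\sqrt{J\mu}+J)\le C\sigma$. The bound for $R_t$ follows because $\sigma=o(\mu)$.

(b) The moment bound follows from
$$EY_t=\alpha^tEY_0,\qquad EY_t^2=\alpha^2EY_{t-1}^2+\mu+\alpha EY_{t-1}.$$
The chain is a branching process with $\mathrm{Poi}(\alpha)$ offspring and $\mathrm{Poi}(\beta)$ immigration. We can thus couple it with a stationary copy $X'$ so that $|X_t-X_t'|$ is a branching process without immigration. This is a nonnegative supermartingale with
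$$E|X_t-X'_t|\le C\alpha^t\sigma, \tag{A.1}$$
so its maximum is $O_P(\sigma)$. By (a) and a union bound, $\max_{t\le\mu^2}|X_t'-\mu|\le\sigma\mu^\eta/2$ with probability tending to one. This proves (b).

(c) Let $(Z_j)$ be the branching process without immigration with $Z_0=1$. For $0<|\theta|\le\pi$, put $\psi_j=1-Ee^{i\theta Z_j}$. Then $\psi_{j+1}=1-e^{-\alpha\psi_j}$, $\operatorname{Re}\psi_j\ge0$ and $0<|\psi_j|\le2$. The contribution of the immigrants gives
$$|Ee^{i\theta X_k}|\le\exp\Big(-\beta\sum_{0\le j<k}\operatorname{Re}\psi_j\Big).$$
We insert $s=\alpha\psi_j$ in the expansion
$$\frac1{1-e^{-s}}=\frac1s+\frac12+\sum_{l\ge1}\Big(\frac1{s+2\pi il}+\frac1{s-2\pi il}\Big).$$
The series has nonnegative real part and modulus at most $\sum_l(\pi^2l^2-1)^{-1}<1/2$. Thus
$$\operatorname{Re}\frac1{\psi_{j+1}}\ge\operatorname{Re}\frac1{\psi_j}+\frac12,\qquad \frac1{|\psi_{j+1}|}\le\frac1{\alpha|\psi_j|}+1 .$$
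We have $\operatorname{Re}(1/\psi_0)=1/2$ and $1/|\psi_0|\le C/|\theta|$. Also $\alpha^{-J}\le C$, since $\alpha\ge\kappa$. For $j<J$, it follows that
$$\operatorname{Re}\psi_j=|\psi_j|^2\operatorname{Re}(1/\psi_j)\ge c\,(j+1)\,(|\theta|^{-1}+J)^{-2}.$$
Summing over $j<J$, we obtain for $k\ge J$ that
$$|Ee^{i\theta X_k}|\le e^{-c\beta\min(\theta^2J^2,1)}\le e^{-c\theta^2\sigma^2}+e^{-c\beta}. \tag{A.2}$$

The law $\nu_Q$ is compound Poisson with positive jumps, so under $Q$
$$|\log Ee^{i\theta Y_0}+\theta^2\sigma^2/2|\le|\theta|^3EY_0^3/6 .$$
Cubing $Y_t=\alpha Y_{t-1}+R_t$ gives $(1-\alpha^3)EY_0^3=3\alpha^2\sigma^2+\mu$. Therefore $EY_0^3\le4J\sigma^2=o(\sigma^3)$ and $Y_0/\sigma\Rightarrow N(0,1)$. By (A.1), also $Y_k/\sigma\Rightarrow N(0,1)$ under $Q_\nu$.

Since $\sigma e^{-c\beta}\to0$, Fourier inversion and (A.2) show that $\sigma Q_\nu(X_k=x)-\Phi'((x-\mu)/\sigma)\to0$ uniformly in $x$. Scheffé's lemma gives (c).

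(d) By (a), $\sum R_t^2=n\mu(1+o_P(1))$, $\sum R_t=O_P(\sqrt{n\mu})$ and $\sum Y_{t-1}R_t=O_P(\sigma\sqrt{n\mu})$. For $n/J\to\infty$, the claims then follow from the identities
$$(1-\alpha)\sum Y_{t-1}=\sum R_t+Y_0-Y_n,$$
$$(1-\alpha^2)\sum Y_{t-1}^2=\sum R_t^2+2\alpha\sum Y_{t-1}R_t+Y_0^2-Y_n^2 .$$

For $n=O(J)$, consider
$$W(s)=\frac{X_{\lfloor ns\rfloor}-X_0}{\sqrt{n\mu}}=\sum_{t\le ns}\frac{R_t}{\sqrt{n\mu}}-(1-\alpha)\sum_{t\le ns}\frac{Y_{t-1}}{\sqrt{n\mu}},\qquad s\in[0,1].$$
By (M), the first term converges to Brownian motion. The derivative of the linearly interpolated second term has expected squared $L^2$-norm $n(1-\alpha)^2\sigma^2/\mu\le n/J$. Hence $W$ is tight, and each limit point is a Brownian motion plus an absolutely continuous function. Such a sum is almost surely nonconstant. Since $V/(n^2\mu)=\int W^2-(\int W)^2$, the claim follows. ∎

### A.2 Proof of Lemma 2.2

The variable $\varepsilon^\circ$ has mean $\mu(1-a)$ and variance $\mu(1-a+a^2)\le\mu$. Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$ in its Laplace transform, we get
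$$P(\varepsilon^\circ<0)\le Ee^{-(1-a)\varepsilon^\circ}\le e^{-b_*^2/2}=o(1/\beta). \tag{A.3}$$
The last step holds because $\beta e^{-b_*^2/2}\le\sqrt\mu\,b_*e^{-b_*^2/2}\le(L+h)e^{-hL}\to0$. We may therefore replace $p_x$ by the law $p_x^\circ$ of $\mathrm{Bin}(x,a)+\varepsilon^\circ$ on $\mathbb Z$.

The generating function of $p_x^\circ$ at $1+\zeta$ is
$$(1+a\zeta)^x\,e^{u_1\zeta+u_2(2\zeta+\zeta^2)}\,(1+\zeta)^{-\ell}=:e^{\lambda\zeta}F(\zeta).$$
By the choice of $u_1,u_2,\ell$, we have for $|\zeta|\le1/2$ that
$$\log F(\zeta)=-\Delta y\zeta-\tfrac12a^2y\zeta^2+O\big((|y|+1)|\zeta|^3+\mu|\zeta|^4\big).$$
Let $|\zeta|\le r:=\mu^{-1/2+2\eta}$. As $|y|\le\mu^{1+\eta}\beta^{-1/2}$, the first two terms are $O(\mu^{5\eta}\beta^{-1/2})$ and the remainder is $O(\mu^{8\eta}/\beta)$. By (2.1), on this disc
$$F(\zeta)=1-\Delta y\zeta-\tfrac12a^2y\zeta^2+H(\zeta),\qquad H(0)=0,\qquad |H|\le C\mu^{10\eta}/\beta\le C\beta^{-3/4}.$$

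Let $\tilde F(\zeta)=1+\sum_{j=1}^{j_0}c_j\zeta^j$ be the Taylor polynomial of $F$ of degree $j_0=\lceil5/\eta\rceil$. The Charlier polynomials $\chi_j$ are defined by $\sum_kq_x(k)\chi_j(k)(1+\zeta)^k=\zeta^je^{\lambda\zeta}$. They are orthogonal in $L^2(q_x)$ with $\|\chi_j\|^2=j!/\lambda^j$; see Zacharovas and Hwang (2010). The first three are
$$\chi_0=1,\qquad \chi_1(k)=\frac{k-\lambda}\lambda,\qquad \chi_2(k)=\frac{(k-\lambda)^2-k}{\lambda^2}.$$
Put $D_x=\sum_{j=1}^{j_0}c_j\chi_j$, which has mean zero. Cauchy's estimates for the coefficients of $H$ give
$$\|D_x-D^0_x\|^2\le C\beta^{-3/2}\sum_{j=1}^{j_0}\frac{j!}{(r^2\lambda)^j}\le C\beta^{-3/2}.$$

The Fourier transform of $p_x^\circ-q_x(1+D_x)$ is $e^{\lambda\zeta}(F-\tilde F)(\zeta)$ at $\zeta=e^{i\theta}-1$. For $|\theta|\le r\mu^{-\eta}$, it is $O(\mu^{-5})$ by Cauchy's estimates. For the other $\theta\in[-\pi,\pi]$,
$$|e^{\lambda\zeta}F|\le e^{-u_1(1-\cos\theta)}\le e^{-c\mu^{2\eta}},\qquad |e^{\lambda\zeta}\tilde F|\le C\mu^{j_0}e^{-c\mu^{2\eta}}.$$
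Thus $p_x^\circ(k)-q_x(k)(1+D_x(k))=O(\mu^{-5})$ uniformly in $k$, and the indices $|k|\le10\mu$ contribute $O(\mu^{-4})$ to the sum of absolute values. Both $p_x^\circ$ and $q_x$ give exponentially small mass to the remaining indices. By Cauchy–Schwarz, so does $q_x|D_x|$. ∎

### A.3 Proof of Proposition 2.3

Let $P^*_\nu$ be the chain with transition laws $\mathrm{Bin}(x,a)*G_*$ and initial law $\nu$. Note that $n=O(\beta)$.

*Step 1: equal initial laws.* Suppose that either $\nu=\nu_Q$, or $\tau=0$ and $\nu$ is admissible. We construct $\Lambda\ge0$ such that, uniformly over tests $\varphi$,
$$E_{P_\nu^*}\varphi\ge E_{Q_\nu}(\varphi\Lambda)-o(1),\qquad\text{and}\qquad \Lambda\Rightarrow e^{\tau Z-\tau^2/2}\ \text{ under }Q_\nu, \tag{A.4}$$
where $Z\sim N(0,1)$.

Put $D_t=D_{X_{t-1}}(X_t)$ if $X_{t-1}\in\mathcal T$ and $D_t=0$ otherwise, and define $D_t^0$ likewise. Let
$$\Lambda=\prod_t(1+D_t)\,\mathbf 1\{X_{t-1}\in\mathcal T,\ |D_t|\le1/2\}.$$
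Restrict the kernels $p_x(k)$ and $q_x(k)(1+D_x(k))$ to the pairs with $x\in\mathcal T$ and $|D_x(k)|\le1/2$. By Lemma 2.2, their rows differ by $o(1/\beta)$ in total variation, and the rows of the first have mass at most one. By telescoping, the resulting path measures differ by at most $(1+o(1/\beta))^n-1\to0$. This is the first part of (A.4).

Under $Q_\nu$, both $D_t$ and $D_t^0$ are martingale differences, and $E\sum(D_t-D_t^0)^2=O(n\beta^{-3/2})\to0$. Uniformly for $X_{t-1}\in\mathcal T$,
$$E_{t-1}(D_t^0)^2=Y_{t-1}^2\Big(\frac{\Delta^2}{\lambda_t}+\frac{a^4}{2\lambda_t^2}\Big)=\Big(\delta^2+\frac{\alpha^4}2\Big)\frac{Y_{t-1}^2}{\mu^2}\,(1+o(1)).$$
If $\tau=0$, Lemma 2.1(b) gives $E\sum D_t^2\to0$.

If $\tau>0$, then $n/J\to\infty$ by (2.1). Lemma 2.1 then gives $\sum E_{t-1}(D_t^0)^2\to\tau^2$ in probability and $\sum E(D_t^0)^4=O(nI^2)\to0$, so (M) applies.

In both cases $\sum D_t\Rightarrow\tau Z$, while $\sum D_t^2\to\tau^2$ and $\max|D_t|\to0$ in probability. Expanding $\log(1+D_t)$ and using Lemma 2.1(b) completes the proof of (A.4).

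For $\tau=0$, (A.4) implies
$$\sup_\varphi\,(E_{Q_\nu}\varphi-E_{P^*_\nu}\varphi)\le E_{Q_\nu}(1-\Lambda)_++o(1)\to0 .$$
In this case the two path laws therefore merge in total variation.

*Step 2: the stationary laws merge.* Let $\nu_*$ be the marginal law of $P^*$. Its mean is $\mu+E\max(-\varepsilon^\circ,0)/(1-a)$. By (A.3), this differs from $\mu$ by at most $J^2e^{-b_*^2/2}=o(\sigma)$. Its variance is
$$\frac{\operatorname{Var}\varepsilon_t+a(1-a)EX_t}{1-a^2}=O(\mu J).$$
Hence $\nu_*$ is admissible.

By (2.1), we can choose $k$ with $k/J\to\infty$ and $kI\to0$. Step 1 with $k$ transitions shows that $\nu_*$ is within $o(1)$ of the law of $X_k$ under $Q_{\nu_*}$ in total variation. By Lemma 2.1(c), that law is within $o(1)$ of $\nu_Q$. So (A.4) holds with $P^*$ and $Q$ in place of $P^*_\nu$ and $Q_\nu$. This settles the case $\tau=0$.

*Step 3: the power bound.* For $\tau>0$, put $s=e^{\tau z_{1-\gamma}-\tau^2/2}$. From $\varphi\le s\varphi\Lambda+(1-s\Lambda)_+$ we obtain
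$$\limsup E_Q\varphi\le s\gamma+E\big(1-se^{\tau Z-\tau^2/2}\big)_+=\Phi(\tau-z_{1-\gamma}).\qquad∎$$

### A.4 Proof of Lemma 2.4

*The event $\mathcal E$ under $Q$.* Condition (E1) holds with probability tending to one by Lemma 2.1(a), which also gives $\sum R_t^4/(n\mu^2)\to3$ in probability.

For (E2), we have $E(X_t-X_0)^2=2\sigma^2(1-\alpha^t)\le2w^2$ for $t\le n$. Lemma 2.1(d), applied along subsequences, gives $nw^2/V=O_P(1)$. Furthermore,
$$\sum(X_{t-1}-\bar X)R_t=\sum(X_{t-1}-X_0)R_t-(\bar X-X_0)\sum R_t. \tag{A.5}$$
Both terms are $O_P(w\sqrt{n\mu})$, since $E_{t-1}R_t^2\le2\mu$ when $X_{t-1}\in\mathcal T$.

For (E3), let $\delta>0$, so that $\beta\le L\sqrt\mu$. If $X_{t-1}\in\mathcal T$, then
$$|X_t-X_{t-1}-R_t|\le\sqrt\beta\,\mu^\eta=o(h\sqrt\mu).$$
By (C), the conditional probability of $R_t\le-(L-h/2)\sqrt\mu$ is then at least $cL^{-1}\mu^{-1/2}e^{hL/2}$. Multiplied by $n$, this is at least $cL^{-2}e^{\sqrt L/2}\to\infty$. Hence $Q(\mathcal E)\to1$.

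(a) Under $P$, write $R_t=\varepsilon_t-s_t$ with $s_t=\lambda_t-a\circ X_{t-1}$. The innovation $\varepsilon_t$ is independent of $s_t$ and the past taken together. Let $W_0$ be a closed interval of length $2B$ with maximal $G$-mass. By (E1), $P(A)\le G(W_0)^n$, so $1-G(W_0)=O(1/n)$.

Consider the first $t\le n$, if any, for which $[s_t-B,s_t+B]$ misses $W_0$. The probability that such a $t$ exists and has $|R_t|\le B$ is at most $1-G(W_0)$. If no such $t$ exists and $A$ occurs, all innovations lie in the interval $W_1$ of length $6B$ concentric with $W_0$. For $G'=G(\,\cdot\mid W_1)$, we thus have $P(A)\le P'(A)+O(1/n)$.

Let $\varepsilon\sim G'$. Markov's inequality and successive conditioning give
$$P'(A)\le P'\Big(\sum R_t^4\le4n\mu^2\Big)\le e^4\Big(\sup_sE\,e^{-(\varepsilon-s)^4/(n\mu^2)}\Big)^n.$$
The supremum may be restricted to $s\in W_1$, where $(\varepsilon-s)^4\le(6B)^4\le n\mu^2$. As $e^{-x}\le1-x/2$ on $[0,1]$,
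$$P'(A)\le\exp\Big(4-\inf_sE(\varepsilon-s)^4/(2\mu^2)\Big).$$
Therefore $E(\varepsilon-E\varepsilon)^4\le16\inf_sE(\varepsilon-s)^4=O(\mu^2)$.

(b) Under $P'$, the variables $e_t=(X_t-aX_{t-1}-E\varepsilon)\mathbf 1\{X_{t-1}\in\mathcal T\}$ are martingale differences with
$$E_{t-1}e_t^4\le C\mu^2,\qquad E_{t-1}e_t^8\le CB^8. \tag{A.6}$$
For $X_{t-1}\in\mathcal T$, we have
$$R_t=e_t+g(X_{t-1}),\qquad g(x)=E\varepsilon-\mu(1-a)+(a-\alpha)(x-\mu). \tag{A.7}$$
On $A$, this gives
$$\sum(X_{t-1}-\bar X)R_t=(a-\alpha)V+\sum(X_{t-1}-\bar X)e_t.$$
Split the last sum as in (A.5). Stop the martingale $\sum(X_{t-1}-X_0)e_t$ before the predictable sum $\sum(X_{t-1}-X_0)^2$ exceeds $Knw^2$; this changes nothing on $A$. Chebyshev's inequality then shows that $\sum(X_{t-1}-\bar X)e_t=O_P(w\sqrt{Kn\mu})$ on $A$.

Since $P'(A)$ stays away from zero and $K\to\infty$, this sum has modulus at most $Kw\sqrt{n\mu}$ at some point of $A$. At that point, (E2) yields $|a-\alpha|\,nw^2/K\le2Kw\sqrt{n\mu}$, which is (b).

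(c) Suppose that $\delta>0$ and $(1-a)\sqrt\mu<L-2h$ along a subsequence. The fall $X_{t-1}-X_t$ is at most $X_{t-1}-a\circ X_{t-1}$. Given $X_{t-1}\in\mathcal T$, the latter is binomial with mean at most $(L-3h/2)\sqrt\mu$. By (E3) and Bernstein's inequality, $P(A)\le n\exp(-ch^2\sqrt\mu/L)\to0$, a contradiction. Hence $(\alpha-a)\sqrt\mu\ge L-2h-b=\delta-2h$. ∎

### A.5 Proof of Proposition 2.5

Here $n\asymp\beta/(1+\delta)^2$. Thus (2.3) holds with $K=L$, and $n/J\to\infty$ by (2.1).

*Under the alternative.* The $U_t$ are martingale differences with $\|U_t\|_k=O(1+\delta)$ for each $k$. Uniformly for $X_{t-1}\in\mathcal T$,
$$E_{t-1}U_t^2=\frac{\delta^2\lambda_t}\mu+\frac{\delta\alpha^2\lambda_t}{\mu^{3/2}}+\frac{\alpha^4(2\lambda_t^2+\lambda_t)}{4\mu^2}=\Big(\delta^2+\frac{\alpha^4}2\Big)(1+o(1)).$$
By Lemma 2.1, (M) applies to $Y_{t-1}U_t/\mu$ with limiting variance $\tau^2$. Also $\bar Y\sum U_t/\mu=o_P(1)$. Hence $S\Rightarrow N(0,\tau^2)$.

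Each of the four quantities
$$\frac{\bar Y}\sigma,\qquad \frac V{n\sigma^2}-1,\qquad \frac1n\sum U_t,\qquad \frac1{\mu^2}\sum Y_{t-1}^2U_t^2-\tau^2 \tag{A.8}$$
tends to zero in $Q$-probability. Let $\mathcal E'$ be the part of $\mathcal E$ on which all four have modulus at most $\omega$, where $\omega\to0$ so slowly that $Q(\mathcal E')\to1$. Then $Q(A)\to\Phi(\tau-z)$.

*Under the null.* It suffices to consider INAR laws with $\liminf P(A)>0$ along a subsequence. By Lemma 2.4(a), we may work under $P'$. Since $nJ\asymp\mu/(1+\delta)^2$, Lemma 2.4(b) gives $|a-\alpha|\sqrt\mu\le CL^3$.

We first bound the function $g$ in (A.7). We have $n^{-1}\sum e_t=O_P(\sqrt{\mu/n})$. Averaging (A.7) and using (E1) thus gives $|g(\bar X)|\le2K\sqrt{\mu/n}$ at some point of $A$. With Lemma 2.4(b), this implies
$$\sup_{x\in\mathcal T}|g(x)|\le2K\sqrt{\mu/n}+2|a-\alpha|\sigma\mu^\eta\le\mu^{2\eta}\sqrt{\mu/n}. \tag{A.9}$$

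For $X_{t-1}\in\mathcal T$, we have $E_{t-1}R_t=g(X_{t-1})$ and
$$E_{t-1}R_t^2=a(1-a)X_{t-1}+\operatorname{Var}\varepsilon+g(X_{t-1})^2 .$$
By (A.9), it follows that
$$E_{t-1}U_t=f-\rho\,\frac{Y_{t-1}}\mu+O\Big(\frac{\mu^{4\eta}}n\Big),\qquad \rho=\delta(\alpha-a)\sqrt\mu+\frac{\alpha^2}2\big(\alpha-a(1-a)\big), \tag{A.10}$$
where $f$ is nonrandom and does not depend on $t$. Lemma 2.4(c) and the bound on $|a-\alpha|$ give
$$(\delta^2+\alpha^4/2)(1-o(1))\le\rho\le CL^4. \tag{A.11}$$
In particular, $E_{t-1}U_t=f+o(1)$ uniformly for $X_{t-1}\in\mathcal T$.

Put $\xi_t=(U_t-E_{t-1}U_t)\mathbf 1\{X_{t-1}\in\mathcal T\}$ and $d_t=Y_{t-1}\xi_t/\mu$. By (A.6) and (A.9),
$$E_{t-1}\xi_t^2\le C(1+\delta)^2,\qquad E_{t-1}\xi_t^4\le C\mu^{8\eta},\qquad \sum Ed_t^4\le Cn\beta^{-2}\mu^{12\eta}\to0 .$$
Since $n^{-1}\sum\xi_t=o_P(1)$, the third condition in (A.8) forces $f\to0$. Thus $\max_t|\xi_t-U_t|\to0$ uniformly on $A$. The other conditions in (A.8) then give $\sum d_t^2\to\tau^2$ uniformly on $A$.

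Now insert (A.10) into (2.4). The constant $f$ cancels, and on $A$ we obtain
$$S=\sum d_t-\frac{\bar Y}\mu\sum\xi_t-\frac{\rho V}{\mu^2}+O\big(\beta^{-1/2}\mu^{5\eta}\big)\le\sum d_t-\tau^2+o_P(1), \tag{A.12}$$
by (A.8) and (A.11).

It remains to apply (M), although the variance is controlled only on $A$. By the first part of (M), there is $\omega'\to0$ such that $|\sum E_{t-1}d_t^2-\tau^2|\le\omega'$ on $A$, outside an event of vanishing probability. Stop the array before its predictable variance exceeds $\tau^2+\omega'$. Then append $n$ conditionally independent centred Gaussian increments of equal variance that bring the total to exactly $\tau^2+\omega'$.

By (M), the sum of the new array converges in law to $N(0,\tau^2)$. On $A$, it equals $\sum d_t+o_P(1)$, which exceeds $\tau z-o_P(1)$ by (A.12). Hence $\limsup P'(A)\le1-\Phi(z)$. ∎

### A.6 Proof of Theorem 3.1

Take any sequence of sample sizes, and pass to a subsequence on which $\sqrt{nI}\to\tau\in[0,\infty]$. We must show that $\Pi_n\to\Phi(\tau-z_{1-\gamma})$. Proposition 2.3 gives the upper bound for $\tau<\infty$, and for $\tau=\infty$ it is trivial.

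For the lower bound at $\tau=0$, use the constant test $\varphi=\gamma$. For $0<\tau<\infty$ and $z>z_{1-\gamma}$, the test of Proposition 2.5 eventually has level $\gamma$, and we let $z\downarrow z_{1-\gamma}$. The case $\tau=\infty$ follows from the finite case, because $\Pi_n$ is nondecreasing in $n$ and $I\to0$. ∎

### A.7 Proofs of Theorem 3.2 and Corollary 3.3

(a) We approximate $Q$ by a mixture of stationary null laws. Put $\alpha'=1-2L/\sqrt\mu<\alpha$ and $\sigma'^2=\mu/(1-\alpha'^2)<\sigma^2$.

For any sequence $m\in\mathcal T$, the parameters $(\alpha',m)$ satisfy Assumption 1. They have $\delta=0$ and $I\asymp1/(L\sqrt\mu)$. By Proposition 2.3, the laws of $(X_0,\ldots,X_n)$ under $P^*_{\alpha',m}$ and $Q_{\alpha',m}$ therefore merge in total variation, uniformly in $m\in\mathcal T$.

Draw $M\sim N(\mu,\sigma^2-\sigma'^2)$, and reset $M=\mu$ if $M\notin\mathcal T$, an event of vanishing probability. It suffices to show that the mixture $\bar Q=E\,Q_{\alpha',M}$ merges with $Q$. Indeed, every level-$\gamma$ test then satisfies
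$$E_Q\varphi\le\sup_{m\in\mathcal T}E_{P^*_{\alpha',m}}\varphi+o(1)\le\gamma+o(1).$$

Consider first the initial laws. By Lemma 2.1(c) and since $M/\mu\to1$ uniformly, the law of $X_0$ given $M$ is uniformly within $o(1)$ of the law of $\lfloor N(M,\sigma'^2)\rfloor$. The law $\bar\nu$ of $X_0$ under $\bar Q$ is thus within $o(1)$ of the law of $\lfloor N(\mu,\sigma^2)\rfloor$, and hence of $\nu_Q$.

Next compare $\bar Q$ with $Q_{\bar\nu}$, giving $(M,X_0)$ the same joint law in both. At a state $X$, the two Poisson means are $\lambda'=M+\alpha'(X-M)$ and $\lambda=\beta+\alpha X$. Under $\bar Q$, Lemma 2.1(a) gives at every time
$$\|\lambda'-\lambda\|_4=\|(1-\alpha)(X-\mu)-(1-\alpha')(X-M)\|_4\le C\sqrt{\mu(1-\alpha')}.$$
It also gives $\bar Q(X<\mu/2)=O(\mu^{-2})$. As $\lambda\ge\max(1,\kappa X)$, we get $\|1/\lambda\|_2\le C/\mu$.

The Kullback–Leibler divergence of $\mathrm{Poi}(\lambda')$ from $\mathrm{Poi}(\lambda)$ is at most $(\lambda'-\lambda)^2/\lambda$. Discarding $M$ cannot increase the divergence, so the chain rule and Cauchy–Schwarz yield
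$$\mathrm{KL}(\bar Q\,\|\,Q_{\bar\nu})\le Cn(1-\alpha')=2CnL/\sqrt\mu\to0 .$$
Pinsker's inequality completes the proof of (a).

(b) Write $n=T\sqrt\mu/L$ with $T\to\infty$. By monotonicity, we may assume $T\le L$. Then (2.3) holds with $K=T^{1/8}$. We reject on $\mathcal E$, so the power tends to one by Lemma 2.4.

Suppose that $P(\mathcal E)$ stays away from zero for some INAR laws along a subsequence. Since $\min(n,J)\ge\sqrt\mu/L$, parts (b) and (c) of Lemma 2.4 give
$$\delta-2h\le(\alpha-a)\sqrt\mu\le2K^2L/\sqrt T=o(L).$$
This contradicts $\liminf\delta/L>0$. Hence the size tends to zero.

For the corollary, pass to subsequences on which $\delta/L$ converges. If the limit is zero, Theorem 3.1 gives $n^*\sim(z_{1-\gamma}+z_{\gamma'})^2/I$, which has order (1.4) because $\max(b,L)\sim b$. If the limit is positive, Theorem 3.2 gives $n^*\asymp\sqrt\mu/L$, which is again (1.4). ∎

### A.8 Proof of Proposition 3.5

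Reject if
$$X_0\in\mathcal T,\qquad \sum(X_t-X_{t-1})^2\ge n\mu/2,\qquad V\ge(1+\kappa^2/2)\,n\mu .$$
Under $Q$, the first condition holds with probability tending to one. So does the second, because
$$\sum(X_t-X_{t-1})^2\ge\sum R_t^2-2(1-\alpha)\sum Y_{t-1}R_t=n\mu(1+o_P(1)).$$
The third follows from Lemma 2.1(d) along subsequences, since $\sigma^2\ge(1+\kappa^2)\mu$.

Now take Poisson INAR(1) laws with coefficient $a$ and marginal $\mathrm{Poi}(m)$, and suppose that their rejection probability stays away from zero. The first condition forces $m/\mu\to1$. Since $E(X_t-X_{t-1})^2=2m(1-a)$, the second condition and Markov's inequality force $1-a\ge c$.

The pair $(X_0,X_k)$ is bivariate Poisson with a common component of mean $ma^k$. Therefore
$$\operatorname{Cov}\big((X_0-m)^2,(X_k-m)^2\big)=2m^2a^{2k}+ma^k.$$
By Chebyshev's inequality, $V\le\sum(X_{t-1}-m)^2=n\mu(1+o_P(1))$. The third condition then fails with probability tending to one, a contradiction. ∎
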